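# Tight lower bounds on the number of subproblems for non-convex composite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Proximal quasi-Newton methods repeatedly minimize a quadratic model of the smooth term, plus the non-smooth term, over the feasible set. We ask whether better models can lower the worst-case number of these subproblems. We allow randomized methods that know the smooth term completely, but reach the rest of the problem only through subproblems. A model may be any lower semi-continuous semialgebraic function written with at most $m$ symbols, a real number counting as one symbol. It need not be convex, and it is minimized globally. We prove that after $Q$ rounds of $m$ subproblems each, in dimension $d$ with $m\ge d\ge C_0Q\log m$, the squared stationarity measure can remain of order $L\Delta/Q$. Here $L$ is the smoothness constant and $\Delta$ the initial gap. Under the constrained proximal Polyak–Łojasiewicz (CP-PL) inequality with condition number $\kappa$ above an absolute constant, the optimality gap can remain $\frac{\Delta}{4}e^{-O(Q/\kappa)}$. Both bounds hold for smooth minimization over an unknown polytope, and they match the rates of proximal gradient descent. The limit on $m$ cannot be dropped, since one model of size $e^{O(d\log 2Q)}$ beats the first bound on the same instances.

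**KEYWORDS** Non-convex composite optimization; proximal quasi-Newton method; Polyak–Łojasiewicz inequality; lower complexity bound; semialgebraic model

**MATHEMATICS SUBJECT CLASSIFICATION** 90C26; 90C60; 65K10

## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in\mathcal X}\ P(x)=F(x)+h(x), \tag{1}$$

in which $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $h$ is convex, and $F$ is $L$-smooth but need not be convex. Proximal Newton-type methods [10] approach (1) through subproblems

$$\min_{y\in\mathcal X}\ \langle g,y-x\rangle+\frac1{2\eta}(y-x)^TB(y-x)+h(y). \tag{2}$$

The choice $g=\nabla F(x)$, $B=\mathbb I_d$ gives proximal gradient descent (Prox-GD). Other matrices usually make (2) harder, and the hoped-for return is that fewer subproblems are needed.

Wang, Wang and Yuan [13] analysed a framework of stochastic proximal quasi-Newton (SPQN) methods for (1). They count calls to a constrained proximal oracle ($\mathcal{CPO}$), which solves (2), separately from gradient evaluations. Suppose that all the matrices have eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and let $\kappa_1=\overline\lambda/\underline\lambda$. They show that $O(\kappa_1/\epsilon)$ calls bring a squared stationarity measure below $\epsilon$. Under their CP-PL inequality with constant $\mu$, the count becomes $O(\kappa_1\kappa\log(1/\epsilon))$, where $\kappa=L/\mu$.

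These guarantees are best when $B=\mathbb I_d$. One might attribute this to noisy gradients, to a crude Hessian approximation, or to the damping that keeps the symmetric rank one update positive definite. One might also hope to gain from cubic, tensor or bundle models. We show that no change of this kind improves on Prox-GD in the worst case.

The closest earlier result is due to Hamaguchi, Marumo and Takeda [8]. In our normalization, they prove that deterministic methods need $\Omega(1/\epsilon)$ Euclidean projections onto an unknown convex set, even when $F$ is a known quadratic. Their instance is solved by one subproblem (2) with the indefinite matrix $B=\nabla^2F$, so it does not settle our question. For convex problems, lower bounds are known for Euclidean proximal oracles [15], for $p$-norm proximal oracles and zero-respecting methods [1], and for weak proximal oracles [6]. Under the unconstrained PL inequality, Yue, Fang and Lin [16] obtained an $\Omega(\kappa\log(1/\epsilon))$ bound on gradient evaluations. In our setting these evaluations are free.

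**Contributions.** The results below concern methods that know $F$ and access $(h,\mathcal X)$ only through subproblems. The dimension is allowed to grow with the number of rounds.

(i) We prove that randomized methods need $\Omega(L\Delta/\epsilon)$ rounds, even if each round solves polynomially many non-convex semialgebraic subproblems of polynomial size to global optimality. To our knowledge, no such bound was available even for deterministic methods with indefinite quadratic models.

(ii) For the same methods we prove the bound $\Omega(\kappa\log(\Delta/\epsilon))$ under the CP-PL inequality, provided $\kappa$ and $\Delta/\epsilon$ exceed absolute constants. Thus the two $\mathcal{CPO}$ bounds of [13] cannot be improved in order beyond the removal of $\kappa_1$.

(iii) The lower bounds for $Q$ rounds persist for models of size $e^{cd/Q}$, whereas one model of size $e^{O(d\log 2Q)}$ breaks the first bound on our instances. For fixed $Q$, the size at which models begin to help on these instances is therefore $e^{\Theta(d)}$.

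The proof draws on several known ideas. Gated chains come from Carmon et al. [4], and their geometric rescaling from [16]. Dividing the links of a chain between two parties appears in [2,15] and in pointer chasing [11]. Real parameters are counted through sign patterns, as in [7,14]. Our moment argument is the multi-instance method for algorithms with advice, described in [5]. The new ingredient is a polytope that closes off all but one of many candidate links at each stage, in such a way that global minimization does not reveal which link is open.

**Organization.** Section 2 defines the oracle. Section 3 states the main results, Section 4 builds the hard instances, and Section 5 concludes. Proofs are collected in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $[N]=\{1,\dots,N\}$. Logarithms are natural.

## 2. Preliminaries

We work under the following assumption.

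**AS1** (a) $F$ is twice continuously differentiable and bounded below, and $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$.
(b) $h$ is lower semi-continuous, convex and finite on the closed convex set $\mathcal X$.
(c) $0\in\mathcal X$ and $P(0)-P^*\le\Delta$, where $P^*$ is the optimal value of (1).

The finite-sum setting of [13] is obtained by taking every component equal to $F$. Following [9,13], we measure stationarity at $x\in\mathcal X$ by

$$\mathcal D(x)=-2L\min_{y\in\mathcal X}\Big\{\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2+h(y)-h(x)\Big\}. \tag{3}$$

For $x\notin\mathcal X$ we put $P(x)=\mathcal D(x)=+\infty$. In the notation of [13], (3) is $\mathcal D_h^{\mathcal X}(x,\nabla F(x),\mathbb I_d,\alpha)$ with $\alpha=L$. That quantity is non-decreasing in $\alpha$ [13, Lemma 2.3], so our lower bounds also cover the values $\alpha\ge L$ used there.

**Definition 2.1** ([13]): The CP-PL inequality holds with constant $\mu>0$ if $\frac12\mathcal D(x)\ge\mu(P(x)-P^*)$ for all $x\in\mathcal X$.

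The next lemma records the standard upper bounds, cf. [9].

**Lemma 2.1:** *Under AS1, $\mathcal D(x)\le2L(P(x)-P^*)$ on $\mathcal X$. Prox-GD with $x^0=0$ and stepsize $1/L$ satisfies $\sum_{k<Q}\mathcal D(x^k)\le2L\Delta$. Under the CP-PL inequality it also satisfies $P(x^Q)-P^*\le e^{-\mu Q/L}\Delta$.*

**Definition 2.2:** A *model of size at most $m$* is a lower semi-continuous function $q:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ whose epigraph $\{(y,\tau):q(y)\le\tau\}$ is defined by a formula with at most $m$ symbols. A symbol is one of the variables $y_1,\dots,y_d,\tau$, an arbitrary real constant, a parenthesis, or one of $+,\times,\le,\wedge,\vee,\neg$.

Every quadratic has size $O(d^2)$, whatever the signs and magnitudes of its eigenvalues. This remains true after adding a cubic regularization term or the indicator of a Euclidean trust region. Polynomials of fixed degree have size polynomial in $d$. So do maxima and minima of polynomially many such models.

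**Definition 2.3:** Given a model $q$, the *global model oracle* $\mathcal{GMO}$ returns a global minimizer $y$ of $q+h$ over $\mathcal X$, if one exists, together with $h(y)$. When $\mathcal X$ is compact, it returns the lexicographically first minimizer. When $\mathcal X$ is given by a list of linear inequalities, it also returns the set of those active at $y$.

The $\mathcal{CPO}$ is the case of strictly convex quadratic models, where no ties occur.

We use two published facts from real algebraic geometry. Part (a) is a weakened form of the quantifier elimination theorem of Basu, Pollack and Roy [3]. Part (b) is Warren's bound [14], in the version that allows zero signs [12]. The implied constants are absolute.

**Lemma 2.2:** *(a) Consider a prenex formula over $\mathbb R$ with $\ell\ge1$ free variables and three quantifier blocks of at most $k$ variables each. Suppose it involves at most $s\ge2$ polynomials of degree at most $e\ge2$. Then it is equivalent to a quantifier-free formula in which both the number and the degrees of the polynomials are at most $(se)^{O(\ell k^3)}$.*

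*(b) A list of $s$ real polynomials of degree at most $e\ge1$ takes at most $(O(se))^\ell$ sign vectors in $\{-1,0,1\}^s$ on $\mathbb R^\ell$.*

## 3. Lower bounds for model-based methods for non-convex composite optimization

Algorithm 3.1 describes the methods that we consider.

> **Algorithm 3.1** Model-based method $(Q,m)$
>
> **Input:** the entire function $F$, the problem constants and a random seed
> **for** $k=1,\dots,Q$ **do**
> &emsp;From the input and all earlier replies, choose at most $m$ models, each of size at most $m$
> &emsp;Receive the reply of the $\mathcal{GMO}$ to each model
> **end for**
> **Output:** any point $\hat x\in\mathbb R^d$ determined by the input and the replies

There is no limit on computation and no span condition. For $m$ of order $d^2$, the framework contains SPQN and its variants GD-SPQN and StSR1 from [13]. We relate the three integer parameters as follows.

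**AS2** $Q\ge1$, $m\ge2$ and $m\ge d\ge C_0Q\log m$, where $C_0$ is a sufficiently large absolute constant.

Throughout, $\kappa_0=2\cdot10^9$. We have not tried to optimize constants.

### 3.1. The general non-convex case

**Theorem 3.1:** *Assume AS2 and let $L,\Delta>0$. There are a function $F$ and a finite family of polytopes in $\mathbb R^d$, each satisfying AS1 with this $F$ and $h=0$, with the following property. If $\mathcal X$ is drawn uniformly from the family, then every method of the form of Algorithm 3.1 satisfies*

$$\mathcal D(\hat x)\ge\frac{L\Delta}{6\kappa_0Q}$$

*with probability at least $1-1/m$.*

The function and the family are fixed before the method is chosen, so the method may be designed for them.

We speak of a *polynomial budget* if $m=m(d)$ is a fixed polynomial, large enough to admit all quadratic models. In the two corollaries below, complexity means the least number of rounds that suffices for every problem of the class, in every dimension.

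**Corollary 3.1 (Complexity):** *For a polynomial budget and $0<\epsilon\le L\Delta$, the complexity of achieving $\mathbb E[\mathcal D(\hat x)]\le\epsilon$ under AS1 is $\Theta(L\Delta/\epsilon)$. Against $Q$ rounds, dimension $O(Q\log2Q)$ suffices, with a constant depending on the budget.*

The lower bound also holds for the measure used in [8]. Indeed, let $h=0$ and let $v$ lie in the normal cone $N_{\mathcal X}(x)$. Then $\langle\nabla F(x),y-x\rangle\ge\langle\nabla F(x)+v,y-x\rangle$ for $y\in\mathcal X$. Substituting this into (3) gives $\mathcal D(x)\le\operatorname{dist}(0,\nabla F(x)+N_{\mathcal X}(x))^2$.

### 3.2. The optimal linear rate under the CP-PL inequality

**Theorem 3.2:** *Assume AS2, and let $L,\Delta,\mu>0$ with $\kappa=L/\mu\ge\kappa_0$. There are a function $F$ and a finite family of polytopes in $\mathbb R^d$, each satisfying AS1 and the CP-PL inequality with this $F$, $h=0$ and constant $\mu$, with the following property. If $\mathcal X$ is drawn uniformly from the family, then every method of the form of Algorithm 3.1 satisfies*

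$$P(\hat x)-P^*\ge\frac\Delta4\exp\Big(-\frac{\kappa_0Q}{\kappa}\Big)$$

*with probability at least $1-1/m$.*

**Corollary 3.2 (Complexity):** *For a polynomial budget, $\kappa\ge\kappa_0$ and $0<\epsilon\le\Delta/64$, the complexity of achieving $\mathbb E[P(\hat x)-P^*]\le\epsilon$ under AS1 and the CP-PL inequality is $\Theta(\kappa\log(\Delta/\epsilon))$.*

### 3.3. Models of exponential size

AS2 permits $m$ to be as large as $e^{d/(C_0Q)}$. Some exponential limit is necessary, as a standard covering argument shows.

**Theorem 3.3:** *Assume AS1, and suppose that $\mathcal X$ lies in the ball of known radius $\rho$ about the origin. For every $\epsilon>0$, one $\mathcal{GMO}$ call with a model of size $O\big(d(1+3L\rho/\sqrt\epsilon)^d\big)$ returns a point with $\mathcal D\le\epsilon$.*

Our hard polytopes lie in a ball with $L\rho^2=10^3\Delta$. On them, a single model of size $e^{O(d\log2Q)}$ therefore achieves half the value in Theorem 3.1.

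## 4. A family of hard polytopes

The instance has $T$ stages. At each stage, $F$ contains $N$ candidate links, each consisting of two vectors called keys. When one block of variables is near the first key of a link, $F$ pulls the next block towards its second key.

The polytope cuts off the first keys of all the links but one. It also contains an inequality through which approaching the second key of the open link drags the next stage towards its own open link. The method thus knows how the keys are paired, but not which links are open. The oracle can find the next open link, but only if the model leads it to the correct second key. A short model can encode the second keys of only a small fraction of the links.

### 4.1. Construction

Assume AS2. Fix real numbers $K\ge2$ and $r_0>0$, and put

$$T=2Q+1,\qquad N=m^{11},\qquad p=\lceil512\log N\rceil,\qquad r_t=r_0(1-1/K)^{t/2}.$$

For large $C_0$ we have $(2T+1)p\le d$, and $m$ exceeds any prescribed absolute constant.

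Split the first $(2T+1)p$ coordinates of $x$ into blocks $x_0,\dots,x_{2T}\in\mathbb R^p$. Block $i$ belongs to stage $t(i)=\lceil i/2\rceil$. Let $\mathcal B$ be the box on which $\|x_i\|_\infty\le r_{t(i)}/\sqrt p$ for every $i$ and the remaining coordinates vanish.

Let $\chi(s)=s$ for $|s|\le1$, and $\chi(s)=\operatorname{sign}(s)\big(1+\frac14\tanh(4|s|-4)\big)$ otherwise. This function is $C^2$, with $|\chi|\le\frac54$, $|\chi'|\le1$ and $|\chi''|\le4$. For $w\in\{\pm p^{-1/2}\}^p$ define

$$z_i(x,w)=\frac1{\sqrt p}\sum_{l=1}^pw_l\,\chi\Big(\frac{\sqrt p\,x_{i,l}}{r_{t(i)}}\Big).$$

On $\mathcal B$ this is the linear function $\langle w,x_i\rangle/r_{t(i)}$, with values in $[-1,1]$. The only purpose of $\chi$ is to control $F$ outside $\mathcal B$.

**Lemma 4.1:** *There are codewords $w_{j,\nu}\in\{\pm p^{-1/2}\}^p$, $j,\nu\in[N]$, whose pairwise inner products are at most $1/8$. For every $x\in\mathbb R^d$ and every block $i$, at most one codeword $w$ satisfies $z_i(x,w)\ge3/4$.*

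A *table* is an array $\sigma=(\sigma_{i,j})\in[N]^{2T\times N}$. It selects the *keys* $u_{i,j}=w_{j,\sigma_{i,j}}$ for $i\in[2T]$ and $j\in[N]$. We also set $u_{0,1}=w_{1,1}$, and abbreviate $z_{i,j}=z_i(x,u_{i,j})$. With $\psi(z)=\max\{4z-3,0\}^3$, define

$$F_\sigma(x)=r_0^2(1-z_{0,1})+\sum_{t=1}^Tr_t^2\Big[2-\sum_{j=1}^N\psi(z_{2t-1,j})\,(1+z_{2t,j})\Big]. \tag{4}$$

A *path* is a sequence $J=(j_1,\dots,j_T)\in[N]^T$, and we put $j_0=1$. The polytope $\mathcal X_J$ consists of the points $x\in\mathcal B$ such that, for all $t\in[T]$,

$$z_{2t-1,j}\le\tfrac34\qquad(j\ne j_t), \tag{5}$$

$$1-z_{2t-1,j_t}\le8\,(1-z_{2t-2,j_{t-1}}). \tag{6}$$

It contains the origin. Note that $F_\sigma$ does not depend on $J$.

**Lemma 4.2:** *For every table $\sigma$, the function $F_\sigma$ is bounded, $C^2$ and $L_0$-smooth on $\mathbb R^d$, where $L_0=10^3$. For every path $J$, its minimum over $\mathcal X_J$ is $0$, and the CP-PL inequality holds with $h=0$, $L=L_0$ and $\mu=1/(10^6K)$.*

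### 4.2. What a subproblem reveals

For a model $q$, write $x\preceq_qx'$ if $q(x)<q(x')$, or if $q(x)=q(x')$ and $x$ is lexicographically at most $x'$. This is a total order. By lower semi-continuity, every non-empty compact set $Y$ has a least element $y(q,Y)$. It is the point returned by the oracle when $\mathcal X=Y$ and $h=0$.

For a block $i$ and a codeword $w$, define the *cap*

$$C(i,w)=\{x\in\mathcal B:z_i(x,w)\ge\tfrac34\}.$$

Caps of the same block are disjoint. A *cut anchored at* $C(i,w)$ is

- the inequality $z_i(x,w)\le\frac34$, if $i$ is odd;
- an inequality $1-z_{i+1}(x,w')\le8(1-z_i(x,w))$ with $w'$ a codeword, if $i<2T$ is even.

Since $1-z_{i+1}(x,w')\le2$ on $\mathcal B$, both kinds have the following property:

$$\text{the cut holds at }x\in\mathcal B\text{ if }z_i(x,w)\le\tfrac34,\text{ and it holds strictly if }x\notin C(i,w). \tag{7}$$

A *system* $\mathcal S$ is a set of cuts with at most one anchored at each cap. We write $\mathcal X(\mathcal S)$ for the set of points of $\mathcal B$ that satisfy them. Two models $q,q'$ are *equivalent* if, for every system $\mathcal S$, the points $y(q,\mathcal X(\mathcal S))$ and $y(q',\mathcal X(\mathcal S))$ lie in the same caps. This relation does not involve the table.

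**Lemma 4.3:** *The models of size at most $m$ fall into at most $2^{m^6}$ equivalence classes.*

For $k\in[Q]$, define the truncated polytope $\mathcal X_J^k$ by changing $\mathcal X_J$ at every stage $t>k$: delete (6), and impose (5) for $j=j_t$ as well. It depends on $J$ only through $j_1,\dots,j_k$. Both polytopes come from systems.

Call $C(i,u_{i,j_{t(i)}})$ a *late cap* if $i\ge2k$. We say that $q$ *leaks* at $(\sigma,J,k)$ if $y(q,\mathcal X_J)$ or $y(q,\mathcal X_J^k)$ lies in a late cap.

**Lemma 4.4:** *If $q$ does not leak at $(\sigma,J,k)$, then the oracle gives the same reply to $q$ on $\mathcal X_J$ and on $\mathcal X_J^k$.*

The following estimate is the core of the proof. The maximum is inside the expectation, so the model may depend on the whole table.

**Theorem 4.1:** *Fix $k\in[Q]$ and $j_1,\dots,j_{k-1}$. Let $\sigma$ and $j_k,\dots,j_T$ be independent and uniform. Then*

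$$\mathbb E_\sigma\Big[\max_q\ \Pr_{j_k,\dots,j_T}\big(q\text{ leaks at }(\sigma,J,k)\big)\Big]\le\frac4{m^4},$$

*where $q$ ranges over all models of size at most $m$.*

## 5. Conclusion

When the feasible set and the non-smooth term are accessible only through subproblems, Prox-GD is worst-case optimal in high dimension, up to constants, among randomized methods with semialgebraic models of polynomial size. This holds for general non-convex problems, and under the CP-PL inequality with large condition number.

The result has three limits. It does not apply when $h$ and $\mathcal X$ are explicitly known as well, since there is then nothing to query. It does not bound the Lipschitz constant of $\nabla^2F$, which the quadratic instance of [8] does, and so it is consistent with faster rates of Newton-type methods under that extra assumption. Finally, for growing $Q$ it leaves open the range of model sizes between $e^{cd/Q}$ and $e^{O(d\log2Q)}$.

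## References

[1] D. Adil, B. Bullins, A. Jambulapati, and A. Sidford, *Convex optimization with p-norm oracles*, preprint (2024). Available at arXiv:2410.24158.

[2] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Advances in Neural Information Processing Systems, 2015.

[3] S. Basu, R. Pollack, and M.-F. Roy, *On the combinatorial and algebraic complexity of quantifier elimination*, J. ACM 43(6) (1996), pp. 1002–1045.

[4] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020), pp. 71–120.

[5] K.-M. Chung, S. Guo, Q. Liu, and L. Qian, *Tight quantum time-space tradeoffs for function inversion*, IEEE Symposium on Foundations of Computer Science, 2020. Available at arXiv:2006.05650.

[6] D. Garber, *Complexities of weak proximal oracle methods for composite convex optimization*, preprint (2026). Available at arXiv:2609.24423.

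[7] P.W. Goldberg and M.R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn. 18 (1995), pp. 131–148.

[8] H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, preprint (2026). Available at arXiv:2612.32206.

[9] H. Karimi, J. Nutini, and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition*, ECML PKDD, 2016, pp. 795–811.

[10] J. Lee, Y. Sun, and M. Saunders, *Proximal Newton-type methods for minimizing composite functions*, SIAM J. Optim. 24(3) (2014), pp. 1420–1443.

[11] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput. 22(1) (1993), pp. 211–219.

[12] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris 316 (1993), pp. 573–577.

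[13] X. Wang, X. Wang, and Y. Yuan, *Stochastic proximal quasi-Newton methods for non-convex composite optimization*, Optim. Methods Softw. 34(5) (2019), pp. 922–948.

[14] H.E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968), pp. 167–178.

[15] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 2016.

[16] P. Yue, C. Fang, and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, Conference on Learning Theory, 2023.

# Appendices

## Appendix 1. Proof of Lemma 2.1

Let $x^+$ attain the minimum in (3). The $L$-smoothness of $F$ gives

$$P(x^+)\le P(x)-\frac{\mathcal D(x)}{2L}.$$

The first claim follows from $P(x^+)\ge P^*$, and the second by summing along the iterates. Under the CP-PL inequality, the same estimate gives $P(x^+)-P^*\le(1-\mu/L)(P(x)-P^*)$, which proves the third. ∎

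## Appendix 2. Proofs of lemmas and theorem in Section 4

**Proof of Lemma 4.1.** Choose the $N^2$ codewords independently and uniformly. By Hoeffding's inequality, a given pair has inner product above $1/8$ with probability at most $e^{-p/128}\le N^{-4}$. There are fewer than $N^4$ pairs, so a valid choice exists.

For distinct codewords we have $\|w+w'\|_1=\sqrt p\,(1+\langle w,w'\rangle)$. Hence

$$z_i(x,w)+z_i(x,w')\le\frac54\cdot\frac98<\frac32,$$

and the two terms cannot both be at least $3/4$. ∎

**Proof of Lemma 4.2.** *Smoothness.* Clearly $F_\sigma$ is bounded and $C^2$. For a block of stage $t$,

$$|z_{i,j}|\le\tfrac54,\qquad\|\nabla z_{i,j}\|\le1/r_t,\qquad\|\nabla^2z_{i,j}\|\le4/r_t^2.$$

On $[-\frac54,\frac54]$ we have $0\le\psi\le8$, $0\le\psi'\le48$ and $0\le\psi''\le192$. All three functions vanish for $z\le\frac34$. By Lemma 4.1, at any point at most one index $j$ contributes to the Hessian of the term of stage $t\ge1$ in (4). The norm of this Hessian is therefore at most

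$$\tfrac94(192+4\cdot48)+2\cdot48+4\cdot8=992.$$

For stage $0$ the bound is $4$. Different stages use disjoint variables, so $\|\nabla^2F_\sigma\|\le L_0$.

*The function on $\mathcal X_J$.* For $x\in\mathcal X_J$ put

$$a_0=0,\qquad a_t=1-z_{2t-1,j_t}\quad(t\ge1),\qquad b_t=1-z_{2t,j_t}\quad(t\ge0).$$

These numbers lie in $[0,2]$, and (6) reads $a_t\le8b_{t-1}$. By (5), the terms of (4) with $j\ne j_t$ vanish. Thus

$$F_\sigma(x)=\sum_{t=0}^Tr_t^2\big[2-\psi(1-a_t)(2-b_t)\big], \tag{A1}$$

and each bracket lies in $[0,2]$.

Let $x^*\in\mathcal B$ have the blocks $x_i^*=r_{t(i)}u_{i,j_{t(i)}}$. It satisfies (5) by Lemma 4.1, and all its $a_t$ and $b_t$ vanish. Hence $x^*\in\mathcal X_J$, and $F_\sigma(x^*)=0$ is the minimum.

*An upper bound on the gap.* Fix $x\in\mathcal X_J$. Let $t^*$ be the first $t\in[T]$ with $a_t>1/8$, or $t^*=T+1$ if there is none. Put $S=\sum_{t=0}^{t^*-1}r_t^2b_t$. Since $r_t$ decreases, (6) gives

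$$\sum_{t=1}^{\min\{t^*,T\}}r_t^2a_t\le8S. \tag{A2}$$

We have $\psi(1)=1$ and $\psi'\le12$ on $(-\infty,1]$. Consequently the bracket in (A1) equals

$$2\big(1-\psi(1-a_t)\big)+\psi(1-a_t)\,b_t\le24a_t+b_t.$$

By (A2), the stages $t<t^*$ contribute at most $193S$.

If $t^*\le T$, then $b_{t^*-1}\ge a_{t^*}/8>1/64$, so $r_{t^*}^2\le64S$. The stages $t\ge t^*$ then contribute at most $2\sum_{t\ge t^*}r_t^2\le2Kr_{t^*}^2\le128KS$. In either case,

$$F_\sigma(x)\le321KS. \tag{A3}$$

*A lower bound on $\mathcal D$.* Obtain $\bar x$ from $x$ by replacing $x_i$ with $x_i^*$ for every block $i\le2t^*-1$. Each inequality (5) involves only one block, so it holds at $\bar x$. For $t\le t^*$, the left side of (6) vanishes at $\bar x$ and the right side is non-negative. For $t>t^*$, both sides are unchanged. Hence $\bar x\in\mathcal X_J$.

Since $\|x_i\|\le r_{t(i)}$, we have $\|x_i-x_i^*\|^2\le2r_{t(i)}^2(1-z_{i,j_{t(i)}})$. Together with (A2), this gives

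$$\|\bar x-x\|^2\le2S+16S=18S.$$

At the point $x+\gamma(\bar x-x)$, $0\le\gamma\le1$, the numbers $a_t$ for $t\le t^*$ and $b_t$ for $t<t^*$ are multiplied by $1-\gamma$. The others are unchanged. Differentiate (A1) at $\gamma=0$ and drop the terms containing $\psi'$, which are non-positive. As $\psi(7/8)=1/8$, we get

$$\langle\nabla F_\sigma(x),\bar x-x\rangle\le-\sum_{t<t^*}r_t^2\psi(1-a_t)b_t\le-S/8.$$

Now use this point with $\gamma=1/(144L_0)$ in (3):

$$\frac12\mathcal D(x)\ge L_0\Big(\frac\gamma8-9L_0\gamma^2\Big)S=\frac S{2304}.$$

Since $321\cdot2304<10^6$, (A3) yields $\frac12\mathcal D(x)\ge F_\sigma(x)/(10^6K)$. ∎

**Proof of Lemma 4.3.** There are too many systems to treat them one at a time. We first reduce to a short list of polytopes.

A *pattern* $\pi$ selects at most one cap in each block and, for each selected cap, at most one cut anchored there. Each block offers at most $1+N^2(1+N^2)\le N^6$ choices, so there are at most $N^{6d}$ patterns.

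Let $Y_\pi$ be the set of $x\in\mathcal B$ that satisfy the cuts of $\pi$, and satisfy $z_i(x,w)\le\frac34$ for every cap $C(i,w)$ not selected by $\pi$. This polytope contains $0$ and is given by at most $2d+dN^2$ inequalities.

Call $\pi$ *compatible* with a system $\mathcal S$ if, at every cap selected by $\pi$, the two have the same cut or both have none. Then

$$\mathcal X(\mathcal S)=\bigcup_{\pi\text{ compatible with }\mathcal S}Y_\pi.$$

The inclusion $\supseteq$ follows from (7). For the reverse inclusion, given $x\in\mathcal X(\mathcal S)$, select the caps that contain $x$ and the cuts of $\mathcal S$ anchored there.

It follows that $y(q,\mathcal X(\mathcal S))$ is the $\preceq_q$-least of the points $y(q,Y_\pi)$ with $\pi$ compatible. The class of $q$ is therefore determined by the truth values of the statements

$$y(q,Y_\pi)\preceq_qy(q,Y_{\pi'})\qquad\text{and}\qquad y(q,Y_\pi)\in C,$$

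where $\pi,\pi'$ range over patterns and $C$ over caps. There are $m^{O(m)}$ such statements, because $N=m^{11}$ and $d\le m$. Each has the form

$$\exists x\in A\ \ \forall x'\in A':\quad x\preceq_qx', \tag{A4}$$

with $(A,A')=(Y_\pi,Y_{\pi'})$ or $(A,A')=(Y_\pi\cap C,Y_\pi)$, respectively.

Next, replace the successive real constants in the formula for $q$ by variables $\theta_1,\theta_2,\dots$. At most $(d+11)^m$ formulas $E(\theta,y,\tau)$, with $\theta\in\mathbb R^m$, arise in this way. Each involves at most $m$ polynomials of degree at most $m$. Fix one of them. Whenever $\theta$ defines a model $q$, the relation $x\preceq_qx'$ is equivalent to

$$\forall\tau'\,\exists\tau:\ \big[E(\theta,x,\tau)\wedge\neg E(\theta,x',\tau)\big]\ \vee\ \big[\big(\neg E(\theta,x',\tau')\vee E(\theta,x,\tau')\big)\wedge x\le_{\rm lex}x'\big].$$

So (A4) is a formula in $\theta$ with the three quantifier blocks $\exists x$, $\forall(x',\tau')$ and $\exists\tau$. It involves $O(mN^2)$ polynomials of degree at most $m$.

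By Lemma 2.2(a), its truth value is determined by the signs of $m^{O(m^4)}$ polynomials in $\theta$, of degree $m^{O(m^4)}$. Collect these polynomials over all the statements. By Lemma 2.2(b), they take $m^{O(m^5)}$ sign vectors. Summing over the formulas $E$ leaves at most $m^{O(m^5)}$ classes. This is at most $2^{m^6}$ when $C_0$, and hence $m$, is large. ∎

**Proof of Lemma 4.4.** The cuts that belong to just one of the two polytopes are, for $t>k$, the inequality (6) and the inequality $z_{2t-1,j_t}\le\frac34$. All of them are anchored at late caps. If $q$ does not leak, then by (7) they hold strictly at both $y(q,\mathcal X_J)$ and $y(q,\mathcal X_J^k)$.

Each of these two points therefore lies in both polytopes. Each precedes the other in $\preceq_q$, so they are equal. The active inequalities also agree, since the cuts in which the polytopes differ are inactive. ∎

**Proof of Theorem 4.1.** Write $\ell_q(\sigma)$ for the inner probability, and put $R=m^6$. We first show that every fixed model $q$ satisfies

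$$\mathbb E_\sigma[\ell_q(\sigma)^R]\le(2/m^4)^R. \tag{A5}$$

The left side is the probability that, for one random table, $q$ leaks on each of $R$ independent continuations $(j_k,\dots,j_T)$. We examine these continuations in $R$ successive trials, exposing entries of $\sigma$ as we go. An entry stays exposed in all later trials. Initially we expose the entries $(i,j_{t(i)})$ with $1\le i\le2k-2$. A trial has three steps.

1. Draw a new continuation, giving a path $J$. Raise an *alarm* if some entry $(i,j_{t(i)})$ with $i\ge2k$ is already exposed.
2. Expose the entry $(2k-1,j_k)$. Let $Y\subseteq\mathcal B$ be defined by the inequalities (6) with $t\le k$, and by those inequalities (5), $j\ne j_t$, whose entry $(2t-1,j)$ is exposed. Put $y=y(q,Y)$.
3. For each block $i\ge1$ there is at most one pair $(j,\nu)$ with $y\in C(i,w_{j,\nu})$. If such a pair exists and the entry $(i,j)$ is not exposed, expose it, and raise an alarm if $\sigma_{i,j}=\nu$.

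*A trial without an alarm has no leak.* Call a cap $C(i,u_{i,j})$, $i\ge1$, *hidden* if its entry $(i,j)$ is unexposed at the start of step 3. As step 1 raised no alarm, all late caps are hidden. As step 3 raised no alarm, $y$ lies in no hidden cap.

Every cut defining $Y$ is a cut of both $\mathcal X_J$ and $\mathcal X_J^k$, so $Y$ contains both polytopes. Any other cut of either polytope is anchored at a late cap, or is an inequality (5) whose entry was unexposed in step 2. In both cases it is anchored at a hidden cap, so $y$ satisfies it by (7). Thus $y$ lies in both polytopes, and

$$y=y(q,\mathcal X_J)=y(q,\mathcal X_J^k).$$

This point lies in no late cap, so $q$ does not leak.

*An alarm is unlikely, whatever happened earlier.* Each trial exposes at most $2T+1\le d$ entries. Hence at most $Rd$ entries are exposed before any trial. The new continuation is independent of the past, so step 1 raises an alarm with conditional probability at most $Rd/N$.

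The point $y$, and with it the choice of entries to expose in step 3, is determined by the continuations drawn and the entries exposed so far. Given this information, the unexposed entries remain independent and uniform. So step 3 raises an alarm with conditional probability at most $d/N$.

The conditional probability of an alarm in a trial is thus at most $2Rd/N\le2/m^4$. Leaks in all $R$ trials require alarms in all $R$ trials, which proves (A5).

Finally, $\ell_q(\sigma)$ depends on $q$ only through its equivalence class. By Lemma 4.3 there is a set $\mathcal M$ of at most $2^R$ representatives, chosen independently of $\sigma$. Jensen's inequality and (A5) give

$$\mathbb E_\sigma\max_q\ell_q(\sigma)\le\Big(\sum_{q\in\mathcal M}\mathbb E_\sigma[\ell_q(\sigma)^R]\Big)^{1/R}\le2\cdot\frac2{m^4}.\qquad∎$$

## Appendix 3. Proofs of theorems and corollaries in Section 3

**Proof of Theorem 3.2.** *The instance.* Take $K=\kappa/10^9\ge2$. The value

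$$F_\sigma(0)=r_0^2+2\sum_{t=1}^Tr_t^2$$

does not depend on $\sigma$. Choose $r_0$ so that it equals $L_0\Delta/L$. The same sum is $\max_{x\in\mathcal B}\|x\|^2$, which gives the radius quoted in Section 3.3.

Average Theorem 4.1 over $j_1,\dots,j_{k-1}$, and sum over $k\le Q\le m$. It follows that some table $\sigma$ satisfies

$$\sum_{k=1}^Q\mathbb E_{j_1,\dots,j_{k-1}}\Big[\max_q\Pr_{j_k,\dots,j_T}\big(q\text{ leaks at }(\sigma,J,k)\big)\Big]\le\frac4{m^3}. \tag{A6}$$

Fix this table, let $F=(L/L_0)F_\sigma$, and take the family $\{\mathcal X_J:J\in[N]^T\}$.

Multiplying both the function and the smoothness constant by $L/L_0$ multiplies $\mathcal D$ by $(L/L_0)^2$. By Lemma 4.2, every member of the family therefore satisfies AS1 with $P^*=0$ and $P(0)=\Delta$. It also satisfies the CP-PL inequality with constant $L/(10^6L_0K)=\mu$.

*The simulation.* Fix a method and its random seed. If the method is undefined on some sequences of replies, extend it arbitrarily. Consider the simulated run in which round $k$ is answered using $\mathcal X_J^k$ in place of $\mathcal X_J$.

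In this run, the models of round $k$ depend only on $j_1,\dots,j_{k-1}$. Each round has at most $m$ models. By (A6), the probability that some model leaks in its own round is at most $4/m^2$. If none leaks, then Lemma 4.4 and induction on $k$ show that the simulated and the true run coincide.

The simulated output depends only on $j_1,\dots,j_Q$, and it lies in at most one cap of each block. For each $t>Q$, it therefore lies in $C(2t-1,u_{2t-1,j_t})$ with probability at most $1/N$.

Consequently, with probability at least $1-4/m^2-T/N\ge1-1/m$, the true output $\hat x$ lies in none of these caps. This holds for every seed, and hence for a random seed.

*The gap.* Suppose that this event occurs. If $\hat x\notin\mathcal X_J$, then $P(\hat x)=+\infty$. Otherwise, the brackets in (A1) equal $2$ for $t>Q$ and are non-negative for $t\le Q$. Put $A=\sum_{t=0}^Qr_t^2$ and $\lambda=(1-1/K)^{Q+1}$. Since $T=2Q+1$,

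$$F_\sigma(\hat x)\ge2\lambda A,\qquad F_\sigma(0)\le2(1+\lambda)A\le4A.$$

For $K\ge2$ we have $1-1/K\ge\max\{1/2,\,e^{-2/K}\}$. Therefore

$$\frac{P(\hat x)-P^*}{\Delta}\ge\frac\lambda2\ge\frac14e^{-2Q/K}=\frac14e^{-\kappa_0Q/\kappa}.\qquad∎$$

**Proof of Theorem 3.1.** Apply Theorem 3.2 with $\mu=L/(\kappa_0Q)$. With probability at least $1-1/m$, either $\hat x$ is infeasible, or the CP-PL inequality gives

$$\mathcal D(\hat x)\ge2\mu\cdot\frac\Delta{4e}\ge\frac{L\Delta}{6\kappa_0Q}.\qquad∎$$

**Proof of Corollaries 3.1 and 3.2.** The upper bounds follow from Lemma 2.1. For Corollary 3.1 the output is a uniformly chosen iterate of Prox-GD, and for Corollary 3.2 it is the last iterate.

For the lower bounds, note that with a polynomial budget AS2 holds for some $d=O(Q\log2Q)$. Since $1-1/m\ge1/2$, every $Q$-round method has an instance from Theorem 3.1, and one from Theorem 3.2, on which respectively

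$$\mathbb E[\mathcal D(\hat x)]\ge\frac{L\Delta}{12\kappa_0Q},\qquad\mathbb E[P(\hat x)-P^*]\ge\frac\Delta8e^{-\kappa_0Q/\kappa}.$$

In the first case, accuracy $\epsilon$ forces $Q\ge L\Delta/(12\kappa_0\epsilon)$. In the second, for $\epsilon\le\Delta/64$, it forces

$$Q\ge\frac\kappa{\kappa_0}\log\frac\Delta{8\epsilon}\ge\frac\kappa{2\kappa_0}\log\frac\Delta\epsilon.\qquad∎$$

**Proof of Theorem 3.3.** Let $\delta=\sqrt{\epsilon/2}/L$. The ball of radius $\rho$ has a $\delta$-net $V$ with $|V|\le(1+2\rho/\delta)^d\le(1+3L\rho/\sqrt\epsilon)^d$. Define

$$q(y)=\min_{v\in V}\Big\{F(v)+\langle\nabla F(v),y-v\rangle+\frac L2\|y-v\|^2\Big\}.$$

Its epigraph is a disjunction of $|V|$ inequalities with $O(d)$ symbols each. By $L$-smoothness, $F\le q\le F+L\delta^2$ on the ball. The minimizer $y$ of $q+h$ over $\mathcal X$ therefore satisfies $P(y)-P^*\le L\delta^2$. Lemma 2.1 now gives $\mathcal D(y)\le2L^2\delta^2=\epsilon$. ∎
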